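# Averaged and alternating projections: a short proof that norm convergence can fail

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke, Matoušková, and Reich showed that the iterates of the midpoint average of two projectors in $\ell_2$ can converge weakly without converging in norm. Their sets are Hundal's cone and its mirror image, and their proof depends on Hundal's long analysis of alternating projections. We give a short, self-contained proof of both results, for the original cone and the original starting point. No projection onto the cone is computed. The proof combines a telescoping estimate, valid for every closed convex cone, with the observation that a small shift along Hundal's curve greatly reduces the distance to his hyperplane.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 90C25.

**Keywords:** Alternating projections, averaged projections, convex cone, Hilbert space, Hundal's counterexample, weak convergence.

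## 1 Introduction

The setting for all that follows is

$$X=\ell_2,\ \text{with inner product } \langle\cdot,\cdot\rangle,\ \text{norm } \|\cdot\|,\ \text{and standard unit vectors } \mathbf e_1,\mathbf e_2,\ldots, \tag{1}$$

the scalars being real. Suppose that two closed convex sets $A$ and $B$ in $X$, with projectors $P_A$ and $P_B$, have a common point. One may search for such a point by *alternating projections* or by *averaged projections*, that is, by iterating

$$P_BP_A\qquad\text{or}\qquad \tfrac12P_A+\tfrac12P_B. \tag{2}$$

Both iterations converge weakly to a point of $A\cap B$, by theorems of Bregman [6] and Auslender [1], respectively. For subspaces they converge in norm; see von Neumann [13] and Reich [14]. In 1983, Reich [14] asked whether averaged projections can fail to converge in norm for general sets.

The corresponding problem for alternating projections was solved first, by Hundal [10], with a hyperplane $H$ and a cone $K$ generated by a curve. Bauschke, Matoušková, and Reich [3, Theorem 5.1] then answered Reich's question. They noticed that averaging the projectors onto $K$ and onto its reflection in $H$ reproduces Hundal's iteration. This reduction takes a few lines, so the difficulty of their theorem lies in Hundal's result.

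Hundal determines the projections of suitable points onto $K$, follows the orbit along each smooth arc of the curve, and controls the errors made at the corners. Bùi, Luo, and Wang [7] recently carried this strategy over to the Douglas–Rachford algorithm. Modified and simplified versions of Hundal's example are due to Matoušková and Reich [12] and to Kopecká [11].

The simplest earlier treatment known to us is that of Bauschke and Tung [4], who replace Hundal's curve by a smooth one with Gaussian inner products. They define the next point of the orbit through an implicit scalar equation, verify a projection formula by a convexity inequality, and then estimate the two resulting scalar sequences.

*Our aim is to prove the theorem of Bauschke, Matoušková, and Reich from first principles, without locating the iterates.* We record only the norm of an iterate and its height above $H$. Two facts suffice.

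- In any cone, if a point of much smaller height lies within distance $\theta$ of the current iterate, then the iteration comes down to a comparable height while the squared norm drops by at most $4\theta^2$.
- In Hundal's cone, for a unit vector of height at most $e^{-k}$ with $k\ge100$, one can take $\theta=3k^{-2/3}$.

Since $\sum k^{-4/3}<+\infty$, the norms stay away from zero. No projection formula, implicit equation, or special treatment of the corners is needed, and Hundal's cone does not have to be changed.

These two facts are proved in Sections 2 and 3. They yield Hundal's theorem in Section 4 and the theorem on averaged projectors in Section 5.

**Notation.** We write $\mathbb N=\{0,1,2,\ldots\}$, $I$ for the identity, $\lfloor r\rfloor$ for the integer part of $r$, $d(x,S)$ for the distance from $x$ to a set $S$, and $\overline{\operatorname{cone}}\,S$ for the closure of the set of finite nonnegative combinations of elements of $S$. The *height* of $x\in X$ and *Hundal's hyperplane* are

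$$h(x)=\langle x,\mathbf e_1\rangle\qquad\text{and}\qquad H=\{\mathbf e_1\}^\perp. \tag{3}$$

Thus $P_Hx=x-h(x)\mathbf e_1$, and the *reflector* $R_H=2P_H-I$ changes the sign of the first coordinate.

## 2 Projectors and cones

We use only the following textbook properties of projectors.

**Fact 2.1 (projector onto a cone)** *Let $C$ be a nonempty closed convex cone in $X$. Then $P_C$ is nonexpansive and positively homogeneous, and*

$$(\forall x\in X)\quad \|P_Cx\|^2=\|x\|^2-d^2(x,C). \tag{4}$$

*Proof.* The projector onto any nonempty closed convex set $C$ is nonexpansive and satisfies $\langle c-P_Cx,x-P_Cx\rangle\le0$ for all $c\in C$; see [2, Chapters 3 and 4]. The choices $c=0$ and $c=2P_Cx$ give $P_Cx\perp x-P_Cx$, and hence (4). Homogeneity holds because $\lambda C=C$ for $\lambda>0$. ■

**Lemma 2.2 (the cost of losing height)** *Let $C$ be a nonempty closed convex cone in $X$, let $x_0\in C$, and set $x_n=(P_CP_H)^nx_0$ for $n\in\mathbb N$.*

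(i) *The sequence $(\|x_n\|)_{n\in\mathbb N}$ is nonincreasing, and $h(x_n)\to0$.*

(ii) *If $\delta>0$, $q\in C$, and $h(q)\le\delta$, then there is $n\in\mathbb N$ such that*

$$h(x_n)\le4\delta\qquad\text{and}\qquad\|x_n\|^2\ge\|x_0\|^2-4\|x_0-q\|^2. \tag{5}$$

*Proof.* For every $q\in C$ and $m\in\mathbb N$, nonexpansiveness gives

$$\|x_{m+1}-q\|^2\le\|P_Hx_m-q\|^2=\|x_m-q\|^2-h(x_m)^2+2h(x_m)h(q). \tag{6}$$

(i): With $q=0$, this shows that the norms do not increase and that $\sum_m h(x_m)^2\le\|x_0\|^2$.

(ii): By (i), there is a first index $n$ with $h(x_n)\le4\delta$. For $m<n$ we have $2h(x_m)h(q)\le\frac12h(x_m)^2$, so summing (6) yields

$$\sum_{m<n}h(x_m)^2\le2\|x_0-q\|^2. \tag{7}$$

Since $x_m\in C$, we also have $d(P_Hx_m,C)\le|h(x_m)|$. Hence, by (4),

$$\|x_{m+1}\|^2\ge\|P_Hx_m\|^2-h(x_m)^2=\|x_m\|^2-2h(x_m)^2. \tag{8}$$

Sum (8) over $m<n$ and apply (7). ■

## 3 Hundal's cone

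**Definition 3.1 (Hundal [10])** *For $r\ge0$, let*

$$\begin{aligned}
\mathbf u(r)&=\cos\big((r-\lfloor r\rfloor)\pi/2\big)\,\mathbf e_{\lfloor r\rfloor+2}+\sin\big((r-\lfloor r\rfloor)\pi/2\big)\,\mathbf e_{\lfloor r\rfloor+3},\\
\mathbf v(r)&=\exp(-100r^3)\,\mathbf e_1+\mathbf u(r).
\end{aligned} \tag{9}$$

Hundal's cone *is $K=\overline{\operatorname{cone}}\,\{\mathbf v(r):r\ge0\}$.*

The curve $\mathbf u$ passes through $\mathbf e_2,\mathbf e_3,\ldots$ along quarter circles, at speed $\pi/2$. In particular, it is Lipschitz with constant $\pi/2$. We also note that

$$(\forall x\in K)(\forall j\ge2)\quad 0\le\langle x,\mathbf e_j\rangle\le\exp(100j^3)\,h(x). \tag{10}$$

Indeed, by linearity and continuity it is enough to consider $x=\mathbf v(r)$, whose $j$th coordinate lies in $[0,1]$ and vanishes when $r\ge j$. By (10), every nonzero point of $K$ has positive height, so $H\cap K=\{0\}$.

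**Lemma 3.2 (lower points are close by)** *Let $k\ge100$, and suppose that $x\in K$ satisfies $\|x\|\le1$ and $h(x)\le e^{-k}$. Then there is $q\in K$ such that*

$$h(q)\le e^{-k-4}\qquad\text{and}\qquad\|x-q\|\le3k^{-2/3}. \tag{11}$$

*Proof.* The assertion is a bound on the distance from $x$ to the nonempty closed convex set $\{q\in K:h(q)\le e^{-k-4}\}$. This distance is continuous in $x$, so we may assume that $x$ is a finite sum

$$x=\sum_ic_i\mathbf v(r_i),\qquad c_i\ge0,\quad r_i\ge0.$$

(If finite sums $x'$ tend to $x$, then so do the sums $x'/\max\{1,\|x'\|,e^kh(x')\}$, and these satisfy the hypotheses.)

We discard the early terms and shift the others forward along the curve. Set

$$\rho=\tfrac16k^{1/3},\qquad\tau=\tfrac12k^{-2/3},\qquad q=\sum_{r_i\ge\rho}c_i\mathbf v(r_i+\tau)\in K. \tag{12}$$

For $r\ge\rho$ we have $100(r+\tau)^3-100r^3\ge300\rho^2\tau=25/6>4$. Hence $0\le h(q)\le e^{-4}h(x)$, which gives the first inequality in (11).

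For the second, write

$$x-q=\big(h(x)-h(q)\big)\mathbf e_1+\sum_{r_i<\rho}c_i\mathbf u(r_i)+\sum_{r_i\ge\rho}c_i\big(\mathbf u(r_i)-\mathbf u(r_i+\tau)\big). \tag{13}$$

The first term has norm at most $e^{-k}$. Because $100\rho^3\le k/2$, the second has norm at most

$$\sum_{r_i<\rho}c_i\le\exp(100\rho^3)\,h(x)\le e^{-k/2}. \tag{14}$$

To bound the third term, we group the indices by quarter circles. For $j\in\mathbb N$, let

$$m_j=\sum_{\lfloor r_i\rfloor=j}c_i,\qquad w_j=\sum_{\lfloor r_i\rfloor=j}c_i\mathbf u(r_i),\qquad d_j=\sum_{\lfloor r_i\rfloor=j,\ r_i\ge\rho}c_i\big(\mathbf u(r_i)-\mathbf u(r_i+\tau)\big).$$

Since $\cos+\sin\ge1$ on $[0,\pi/2]$, coordinates $j+2$ and $j+3$ of $w_j$ add up to at least $m_j$. Thus $m_j^2\le2\|w_j\|^2$. The vectors $w_j$ have nonnegative coordinates and sum to $P_Hx$, so

$$\sum_jm_j^2\le2\sum_j\|w_j\|^2\le2\|P_Hx\|^2\le2. \tag{15}$$

Next, $\|d_j\|\le\frac\pi2\tau m_j$, and $d_j$ is supported on the coordinates $j+2,j+3,j+4$ because $\tau\le1$. Each coordinate is therefore shared by at most three of the $d_j$. Cauchy–Schwarz and (15) give

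$$\Big\|\sum_jd_j\Big\|^2\le3\sum_j\|d_j\|^2\le\tfrac32\pi^2\tau^2\le(4\tau)^2. \tag{16}$$

Adding the three bounds, we obtain $\|x-q\|\le e^{-k}+e^{-k/2}+2k^{-2/3}\le3k^{-2/3}$. ■

## 4 Alternating projections and Hundal's theorem

Hundal's result is the case $y_0=\mathbf v(1)$ of the next theorem. This point is admissible because $h(\mathbf v(1))=e^{-100}$ and $\|\mathbf v(1)\|\ge1$.

**Theorem 4.1 (alternating projections without norm convergence)** *Let $y_0\in K\setminus\{0\}$ satisfy $h(y_0)\le e^{-100}\|y_0\|$, and define*

$$(\forall n\in\mathbb N)\quad y_{n+1}=P_KP_Hy_n. \tag{17}$$

*Then $(y_n)_{n\in\mathbb N}$ converges weakly to $0$, while $\lim_n\|y_n\|>0$.*

*Proof.* By Lemma 2.2(i), the norms $\|y_n\|$ are nonincreasing and $h(y_n)\to0$. By (10), all other coordinates of $y_n$ tend to $0$ as well. Being bounded, the sequence converges weakly to $0$.

We claim that for every integer $k\ge100$ there is an index $n_k$ such that

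$$h(y_{n_k})\le e^{-k}\|y_{n_k}\|\qquad\text{and}\qquad\|y_{n_k}\|^2\ge\|y_0\|^2\prod_{j=100}^{k-1}\big(1-36j^{-4/3}\big). \tag{18}$$

Note that each factor in the product exceeds $\frac14$. For $k=100$, take $n_{100}=0$. Given $n_k$, put $x=y_{n_k}/\|y_{n_k}\|$ and choose $q$ by Lemma 3.2. Lemma 2.2(ii), with $\delta=e^{-k-4}$, provides an iterate $x'=(P_KP_H)^nx$ such that

$$h(x')\le4e^{-k-4}\qquad\text{and}\qquad\|x'\|^2\ge1-36k^{-4/3}. \tag{19}$$

In particular $\|x'\|\ge\frac12$, so $h(x')\le8e^{-k-4}\|x'\|\le e^{-k-1}\|x'\|$. By positive homogeneity, $y_{n_k+n}=\|y_{n_k}\|\,x'$. Thus $n_{k+1}=n_k+n$ satisfies (18) for $k+1$, and the claim follows.

The points $y_{n_k}$ are nonzero, so their heights are positive. By (18), these heights tend to $0$. Hence the indices $n_k$ are unbounded, and

$$\lim_n\|y_n\|^2\ge\|y_0\|^2\prod_{j=100}^\infty\big(1-36j^{-4/3}\big)>0, \tag{20}$$

because $\sum_jj^{-4/3}<+\infty$. ■

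**Remark 4.2 (related ideas)**

(i) Inequality (6) is a standard estimate of Fejér type. Summing such estimates against a fixed comparison point is a familiar way to obtain rates for the proximal point algorithm; see Güler [9]. Here it is combined with (8) to bound the norm from below.

(ii) Earlier examples, such as those in [10] and [4], also rest on the fact that turning through a small angle costs only a second-order amount of norm. Lemma 2.2 applies this principle to a whole block of iterations at once.

(iii) Lemma 3.2 compares sublevel sets of the height. Distances between sublevel sets were used by Bolte, Daniilidis, Ley, and Mazet [5] in studying the length of gradient trajectories. What matters here is the summability of their *squares*.

(iv) The explicit methods give information that ours does not. In particular, [4] describes the orbits in its examples exactly. The constant in (20) is crude.

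## 5 Averaged projectors

We arrive at the main theorem, which is [3, Theorem 5.1]. The reflection argument in its proof comes from [3], and we give it in full.

**Theorem 5.1 (Bauschke–Matoušková–Reich)** *Let $L=R_H(K)$, let $(y_n)_{n\in\mathbb N}$ be given by* (17) *with $y_0=\mathbf v(1)$, and define*

$$z_0=P_Hy_0,\qquad(\forall n\in\mathbb N)\quad z_{n+1}=\big(\tfrac12P_K+\tfrac12P_L\big)z_n. \tag{21}$$

*Then $z_n=P_Hy_n$ for every $n\in\mathbb N$. The sequence $(z_n)_{n\in\mathbb N}$ has weak limit $0$ and does not converge in norm. The same holds for every $y_0\in K\setminus\{0\}$ with $h(y_0)\le e^{-100}\|y_0\|$.*

*Proof.* The reflector $R_H$ is a surjective linear isometry that maps $K$ onto $L$ and fixes every point of $H$. Therefore $L$ is a closed convex cone, and for $z\in H$ the point of $L$ nearest to $z$ is $R_HP_Kz$. Consequently,

$$(\forall z\in H)\quad\tfrac12P_Kz+\tfrac12P_Lz=\tfrac12(I+R_H)P_Kz=P_HP_Kz. \tag{22}$$

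If $z_n=P_Hy_n$, then (22) gives $z_{n+1}=P_HP_KP_Hy_n=P_Hy_{n+1}$. The first assertion follows by induction.

Now $\|y_n-z_n\|=h(y_n)\to0$ by Lemma 2.2(i). Theorem 4.1 therefore shows that $(z_n)_{n\in\mathbb N}$ converges weakly to $0$ and that $\lim_n\|z_n\|>0$. This rules out convergence in norm. ■

**Remark 5.2 (further counterexamples)** In [3, Corollaries 5.2, 7.1, and 8.4], Theorem 5.1 is used to show that norm convergence can fail for iterates of a firmly nonexpansive map (first proved by Genel and Lindenstrauss [8]), for the proximal point algorithm (first proved by Güler [9]), and for string-averaging projection methods. With the proof above, those deductions no longer depend on the computations in [10].

## References

[1] A. Auslender, *Méthodes Numériques pour la Résolution des Problèmes d'Optimisation avec Contraintes*, Thèse, Faculté des Sciences, Grenoble, 1969.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, second edition, Springer, 2017.

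[3] H. H. Bauschke, E. Matoušková, and S. Reich, Projection and proximal point methods: convergence results and counterexamples, *Nonlinear Analysis*, vol. 56, pp. 715–738, 2004.

[4] H. H. Bauschke and T. T. Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly, preprint, arXiv:2611.14829, 2026.

[5] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, *Transactions of the American Mathematical Society*, vol. 362, pp. 3319–3363, 2010.

[6] L. M. Bregman, The method of successive projection for finding a common point of convex sets, *Soviet Mathematics Doklady*, vol. 6, pp. 688–692, 1965.

[7] M. N. Bùi, H. Luo, and X. Wang, The Douglas–Rachford algorithm for normal cones converges only weakly, preprint, arXiv:2610.26147, 2026.

[8] A. Genel and J. Lindenstrauss, An example concerning fixed points, *Israel Journal of Mathematics*, vol. 22, pp. 81–86, 1975.

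[9] O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM Journal on Control and Optimization*, vol. 29, pp. 403–419, 1991.

[10] H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

[11] E. Kopecká, Spokes, mirrors and alternating projections, *Nonlinear Analysis*, vol. 68, pp. 1759–1764, 2008.

[12] E. Matoušková and S. Reich, The Hundal example revisited, *Journal of Nonlinear and Convex Analysis*, vol. 4, pp. 411–427, 2003.

[13] J. von Neumann, *Functional Operators II: The Geometry of Orthogonal Spaces*, Princeton University Press, Princeton, NJ, 1950.

[14] S. Reich, A limit theorem for projections, *Linear and Multilinear Algebra*, vol. 13, pp. 281–290, 1983.
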